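\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\h}{\mathbf{h}}
\newcommand{\nt}[1]{\mathtt{#1}}

\begin{document}

\title{\bf One RNA Structure Determines the Energy Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of whether secondary structures determine the parameters of an RNA energy model. The parameters that reproduce given structures form a convex cone \cite{CA13}, and we ask how small that cone becomes. For nearest neighbor models with three explicit properties, we prove that minimum free energy structures determine the energy of every stable motif, up to a common scale and a term shared by all structures of a sequence. Moreover, one structure is enough. An explicit molecule of length polynomial in $1/\varepsilon$ gives precision $\varepsilon$. A single long random molecule also gives any desired precision, if inverted repeats of power-law length occur in it at an arbitrarily small positive rate. That result tolerates errors in a small constant fraction of the observed base pairs. It also shows that every inequivalent parameter set mispredicts a constant fraction of them. The main tool is a pattern theorem for nearly optimal structures of random RNA.
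\end{abstract}

\section{Introduction}
The function of a noncoding RNA depends on its structure, and both prediction and design of that structure rest on a table of loop energies. The Turner parameters come largely from melting experiments on short oligonucleotides \cite{Xia98,Mathews99,Mathews04}. Such experiments cover only a small part of the table. Hence, much effort has gone into estimating the parameters from databases of known structures \cite{Do06,Andronescu10}. A structure carries no numerical measurement, however. It only tells us which fold has won.

Forouzmand and Chitsaz introduced the RNA Newton polytope to test whether any parameters explain a set of observed structures \cite{FC13}. Chitsaz and Aminisharifabad characterized all such parameters as a convex cone \cite{CA13}. For a base pair counting model and three molecules, they found that the cone contains the measured energies, and they left generalization to unseen sequences open. Their cone also contains many vectors far from the measured one. Related polytopes have been used to study the multiloop parameters \cite{Hower09,Barrera17}, and simulations show that predictions are sensitive to small parameter errors \cite{Layton05}. We know of no earlier result showing that the cone shrinks to the true energies of a nearest neighbor model, even with unlimited data.

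In this paper, we show that it does. First, minimum free energy structures determine the energies of all stable motifs, up to two ambiguities that no structure can resolve (Theorem \ref{thm:id}). Second, one designed molecule of polynomial length determines them to any given precision (Theorem \ref{thm:design}). Third, no design is needed: one noisy structure of one long random molecule suffices (Theorem \ref{thm:random}). The random molecule is a uniform sequence with a small admixture of inverted repeats. Such repeats are enriched in many genomes and have a broad length distribution \cite{Cox97,Warburton04}. Our proof needs them, and the purely uniform case remains open.

Several ideas come from earlier work. Our energy balance uses the known fact that mismatches obstruct branch migration of a four-way junction \cite{Panyutin93}. Pattern theorems go back to Kesten \cite{Kesten63}, and van den Berg and Kesten used local patterns along optimal paths to prove strict inequalities in first-passage percolation \cite{BK93}. Xiong and Waterman studied the linear growth of the minimum free energy of random RNA \cite{Xiong97}. Bundschuh and Hwa compared complementary segments with typical ones by pinching the chain \cite{BH02}. The new difficulty is that a pattern may pair with letters arbitrarily far away. We overcome it by cutting the structure along a sparse set of its own base pairs.

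\section{Methods}

\subsection{Preliminaries}
We write $\bar w$ for the reverse complement of a word $w$. The allowed pairs are the Watson-Crick pairs and G-U, and a pair within one strand encloses at least three letters. A \emph{complex} $z$ is a cyclic list of $\deg z\geq 1$ strands, each of length at least two, in which the last letter of each strand forms a Watson-Crick pair with the first letter of the next. These pairs are called \emph{terminal}. A \emph{structure} of $z$ is a noncrossing set of disjoint pairs that includes the terminal ones. A complex with one strand is a \emph{molecule}; free ends are treated in Section \ref{sec:results}. A complex with two strands is a \emph{duplex}, and $(w,\bar w)$ is a \emph{perfect} duplex.

A structure decomposes into loops, and every backbone edge lies in exactly one loop. A loop $L$ is recorded with all its letters, up to rotation. It has $|L|$ backbone edges and $\deg L$ pairs. By a \emph{stack} we always mean a Watson-Crick stack $(XY,\bar Y\bar X)$. A \emph{nearest neighbor model} assigns a feature vector $c(L)\in\mathbb{R}^k$ to each loop. The free energy with parameters $\h\in\mathbb{R}^k$ is
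\begin{equation}
G(z,s,\h):=\sum_{L\in s}\langle c(L),\h\rangle .
\end{equation}

Structures cannot reveal the scale of $\h$. There is a second ambiguity. A \emph{gauge} is a loop function
\begin{equation}
\gamma(L)=\sum_{XY\text{ edge of }L}\varphi(XY)+t\,(\deg L-2),
\end{equation}
in which $\varphi$ is a function on dinucleotides and $t\in\mathbb{R}$. We extend $\varphi$ to words and complexes by summing over edges. Since the loops form a tree, the sum of $\gamma$ over any structure of $z$ equals $\gamma(z):=\varphi(z)+t(\deg z-2)$. Hence, adding a gauge changes no comparison between structures.

\subsection{Admissible parameters}
Throughout, $\h$ denotes the true parameters and $g(L):=\langle c(L),\h\rangle$. We assume that $\h$ is \emph{admissible} in the following sense.
\begin{itemize}
\item[(A1)] \emph{Helices are most stable.} For some gauge $\gamma$ and some $a>0$, the function $e:=g+\gamma$ vanishes on stacks and satisfies $e(L)\geq a|L|$ on all other loops.
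\item[(A2)] \emph{Energies are regular.} Up to $O(\log(2+|L|))$, $g(L)$ is a sum over the pairs of $L$ of a term that depends only on the pair and its two neighboring letters in $L$. Inserting an unpaired letter raises $e(L)$ by at most a constant $b$.
\item[(A3)] \emph{A mismatched C stays local.} If an inner letter other than $\nt C$ of a perfect duplex is replaced by $\nt C$, then the only optimal structure is the one that keeps all the other pairs.
\end{itemize}
We discuss these conditions for the Turner model in Section \ref{sec:results}. Nothing is assumed about the candidate parameters, which we denote by $\h'$. Unless stated otherwise, \emph{optimal} means of minimum free energy for $\h$.

Let $E(z,s):=\sum_{L\in s}e(L)\geq0$ and $F(z):=\min_s E(z,s)$. The minimizers of $E$ are the optimal structures. We call an edge \emph{loose} if it is not in a stack. By (A1), a structure has at most $E(z,s)/a$ loose edges. A segment of at least two letters with no loose edge is paired, letter by letter, with an occurrence of its reverse complement. The symbol $C$ denotes constants that may change from line to line.

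\begin{lemma}\label{lem:edit}
Let an \emph{edit} open or add a pair, or insert, delete, or substitute an unpaired letter. If two folded molecules of length $O(n)$ differ by at most $j$ edits, then their values of $E$ differ by at most
\[
\omega(j):=Cj\log(2+n/j).
\]
The same bound holds for $F$ if the two sequences differ by at most $j$ insertions, deletions, and substitutions of inner letters.
\end{lemma}
\begin{proof}
The gauge and the pair terms in (A2) change by $O(j)$. On each side, only $O(j)$ loops are affected, and their total size is $O(n)$. Concavity of the logarithm gives the first claim. For the second, start with an optimal structure of either sequence. Open the pairs at the affected letters, make the changes, and open the $O(j)$ pairs that now enclose fewer than three letters.
\end{proof}

\subsection{Locks and motifs}
A \emph{key} is a word $\nt{C}\nt{A}^j\nt{C}$ with $j\geq1$, and a \emph{lock} is a concatenation of keys with distinct exponents. A new lock is \emph{fresh} if its exponents exceed the lengths of all runs of $\nt A$ or $\nt U$ in the words chosen before it.

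A complex $z$ is \emph{sealed} if each strand begins with a lock of more than $F(z)/a$ keys, the preceding strand ends with the reverse complement of that lock, and the reverse complement of each of those keys occurs only once in $z$. Any complex becomes sealed when its terminal pairs are prolonged by the perfect helices of sufficiently long fresh locks, because prolonging does not increase $F$.

\begin{lemma}\label{lem:lock}
(a) Suppose a complex contains a lock with more than $K/a$ keys, and the reverse complement of each key occurs exactly once. Then every structure with $E\leq K$ pairs some key with that occurrence.

(b) Let $z$ be sealed. Let $z^+$ arise by prolonging its terminal pairs with perfect helices, without creating a new occurrence of the reverse complement of a key of its seals. Then the optimal structures of $z^+$ are those of $z$, extended by the helices.
\end{lemma}
\begin{proof}
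In (a), some key has no loose edge. In (b), $F(z^+)\leq F(z)$, so by (a) an optimal structure of $z^+$ contains a pair of each seal. That pair and the corresponding terminal pair of $z^+$ bound a perfect duplex, whose only optimal structure is the full helix by (A1). Hence, all terminal pairs of $z$ are present.
\end{proof}

A \emph{motif} $(z,s)$ is a sealed complex $z$ with a unique optimal structure $s$. Thus any hairpin, internal loop, multiloop, wobble pair, or combination of them is a motif when it is the unique best fold within long enclosing helices. Let $Z$ be the linear space of those $\mathbf v\in\mathbb{R}^k$ for which one gauge $\gamma$ satisfies $G(z,s,\mathbf v)=\gamma(z)$ on all motifs. Define the closed cone
\begin{equation}
\mathcal K(\h):=\{\lambda\h+\mathbf v\ |\ \lambda\geq0,\ \mathbf v\in Z\}.
\end{equation}
Its members give every motif its true energy, up to scale and gauge.

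\subsection{An energy balance}
Fix $\h'$ with $\|\h'\|\leq1$. Add to its loop energies the gauge with $t=0$ in which $\varphi(XY)$ is minus half the $\h'$-energy of the stack on $XY$. The resulting function $e'$ vanishes on stacks. Let $E'$ be its sum over loops, and let $F'(z)$ be the minimum of $E'$ \emph{among the $\h$-optimal structures} of $z$.

A \emph{site} is a quadruple of strands $\tau=(\alpha,\beta,\hat\alpha,\hat\beta)$ for which all four duplexes in the following formula are sealed. Its \emph{exchange energy} is
\begin{equation}
\Delta(\tau):=F(\alpha,\hat\beta)+F(\hat\alpha,\beta)-F(\alpha,\beta)-F(\hat\alpha,\hat\beta).
\end{equation}
Define $\Delta'(\tau)$ in the same way from $F'$. Swapping $\beta$ and $\hat\beta$ gives a site $-\tau$ and negates both quantities. Fix a reference site $\tau_0$ in which $(\alpha,\beta)$ and $(\hat\alpha,\hat\beta)$ are perfect and $\alpha\neq\hat\alpha$. Then $\Delta(\tau_0)>0$, and we set $\lambda:=\Delta'(\tau_0)/\Delta(\tau_0)$.

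Given sites $\tau_1,\ldots,\tau_T$, choose fresh locks $P_0,\ldots,P_T,Q$ with exponents above three, and put
\[
X=P_0\alpha_1P_1\cdots\alpha_TP_T,\qquad Y=\bar P_T\beta_T\cdots\bar P_1\beta_1\bar P_0 .
\]
Define $\hat X$ and $\hat Y$ from the strands $\hat\alpha_i$ and $\hat\beta_i$ with the same locks. The \emph{balance} is the molecule
\begin{equation}
W=Q\;X\;\nt{AAA}\;Y\;\nt{AAA}\;\hat X\;\nt{AAA}\;\hat Y\;\bar Q .
\end{equation}
For $0\leq j\leq T$, it has a structure $s_j$ with a four-way junction in the middle of $P_j$. Before the junction, $X$ pairs with $\hat Y$ and $\hat X$ with $Y$; we call this state \emph{down}. After it, $X$ pairs with $Y$ and $\hat X$ with $\hat Y$; we call this state \emph{up}. Each duplex at a site is folded so as to attain both $F$ and $F'$. The remaining loops are stacks, three small hairpins, and the junction. Therefore,
\begin{equation}\label{equ:landscape}
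E(W,s_j)=V(j)+O(1),\qquad E'(W,s_j)=V'(j)+O(1),
\end{equation}
where $V(j)$ and $V'(j)$ are the sums of $F$ and $F'$ over these $2T$ duplexes. Their increments from $j-1$ to $j$ are $\Delta(\tau_j)$ and $\Delta'(\tau_j)$. For a fixed finite set of site types, $F(W)=O(T+1)$ whatever the locks are. We give every lock more than $F(W)/a$ keys, so that $W$ is sealed.

\begin{lemma}[Balance]\label{lem:balance}
Let $\tau$ be a site with $\Delta(\tau)\leq0$. Let $W(p,q)$ be the balance with $p$ copies of $\tau_0$ followed by $q$ repetitions of the two sites $\tau,-\tau_0$. Suppose $N$ is large, and $\h$ and $\h'$ share an optimal structure on $W(p,q)$ for all $p\leq N^2$ and $q\in\{0,N\}$. Then
\[
\lambda\geq-C/N\qquad\text{and}\qquad|\Delta'(\tau)-\lambda\Delta(\tau)|\leq C/N,
\]
where $C$ does not depend on $N$ or $\h'$.
\end{lemma}
\begin{proof}
Let $y$ be a shared optimal structure. Each $P_i$ has a key with no loose edge in either $X$ or $\hat X$. The reverse complement of that key occurs only in $Y$ and $\hat Y$, so the key is in the up or the down state. An up key in $P_i$ and a down key in a later lock would give crossing pairs. Hence, the states switch at most once, from down to up.

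Lemma \ref{lem:lock}(b) applies to both duplexes at any site between two keys in the same state. Therefore, for some $j$, all sites but at most one are in the same state as in $s_j$ and are folded optimally. They contribute $V(j)-O(1)$ to $E(W,y)$ and at least $V'(j)-O(1)$ to $E'(W,y)$. Since $E(W,y)\leq E(W,s_j)$, the other loops of $y$ contribute $O(1)$ to $E$. They have $O(1)$ loose edges, so they also contribute $O(1)$ to $E'$. Comparing $y$ with all the structures in (\ref{equ:landscape}), we obtain
\begin{equation}\label{equ:shared}
V(j)\leq\min V+C,\qquad V'(j)\leq\min V'+C.
\end{equation}

The function $V$ first rises and then falls, both at a linear rate. Hence, $j$ is within $O(1)$ of $0$ or $T$. Let $S=V(T)-V(0)$ and $S'=V'(T)-V'(0)$. By (\ref{equ:shared}), there is a constant $C_1$ such that $S>C_1$ implies $S'\geq-C$, and $S<-C_1$ implies $S'\leq C$. Note that
\[
S=(p-q)\Delta(\tau_0)+q\Delta(\tau),\qquad S'-\lambda S=q\,\big(\Delta'(\tau)-\lambda\Delta(\tau)\big).
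\]
Take $q=N$. Choose one $p$ that puts $S$ just above $C_1$ and another that puts it just below $-C_1$. Since $\lambda$ is bounded, the second claim follows. Taking $p=N$ and $q=0$ gives the first.
\end{proof}

\subsection{Identifiability of energy parameters}
The following theorem says that structures determine the energies of all motifs.

\begin{theorem}[Identifiability]\label{thm:id}
Let $\h$ be admissible. If every sealed molecule has a structure that is optimal for both $\h$ and $\h'$, then $\h'\in\mathcal K(\h)$.
\end{theorem}
\begin{proof}
Rescale so that $\|\h'\|\leq1$. Apply Lemma \ref{lem:balance} to $\tau$ or $-\tau$ and let $N\to\infty$. This gives $\lambda\geq0$ and
\begin{equation}\label{equ:exchange}
\Delta'(\tau)=\lambda\Delta(\tau)\quad\text{for every site }\tau .
\end{equation}
Let $r:=F'-\lambda F$. It is sufficient to show that $r$ agrees with one gauge on all sealed complexes.

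We begin with duplexes. Fix $B$, and choose fresh locks $P,Q$ with exponents above $B$ such that $[\alpha,\beta]:=(P\alpha\bar Q,\,Q\beta\bar P)$ is sealed for all words $\alpha,\beta$ of length at most $B$. Let $\psi(\alpha):=r[\alpha,\emptyset]$, where $\emptyset$ is the empty word. Since $r[\bar\beta,\beta]=0$, equation (\ref{equ:exchange}) for the site built on $\alpha,\beta,\bar\beta,\emptyset$ reads
\begin{equation}\label{equ:split}
r[\alpha,\beta]=\psi(\alpha)-\psi(\bar\beta).
\end{equation}

Let $\alpha^\circ$ arise from $\alpha$ by replacing one letter $Y\neq\nt C$ by $\nt C$. By (A3), $\psi(\alpha^\circ)-\psi(\alpha)=r[\alpha^\circ,\bar\alpha]$ is the value of $e'-\lambda e$ on the mismatch loop. It depends only on $Y$ and its two neighbors in $P\alpha\bar Q$. When these neighbors are $\nt C$ on the left and $Y'$ on the right, denote it by $-\varphi(YY')$. Set $\varphi(\nt CY')=0$, and note that $\varphi$ does not depend on $B$. Replacing the letters of a nonempty $\alpha$ by $\nt C$ from left to right gives
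\[
\psi(\alpha)=\varphi(\alpha\nt G)+\psi(\nt C^{|\alpha|}).
\]

Now let $z=(\alpha,\beta)$ be any sealed duplex, and take $B\geq|\alpha|,|\beta|$. By Lemma \ref{lem:lock}(b), $r(z)=r[\alpha,\beta]$. The words $\alpha$ and $\bar\beta$ end in the same letter, so
\[
r(z)=\varphi(\alpha)-\varphi(\bar\beta)+\psi(\nt C^{|\alpha|})-\psi(\nt C^{|\beta|}).
\]
The same holds with $\alpha$ and $\beta$ interchanged, because $(\beta,\alpha)$ is the same complex. Averaging the two identities gives $r(z)=\theta(z)$, where $\theta(XY):=(\varphi(XY)-\varphi(\bar Y\bar X))/2$.

Thus $\sigma:=r-\theta$ vanishes on sealed duplexes. Suppose we join two sealed complexes at a terminal pair through the helix of a long fresh lock, and prolong their other terminal pairs by long fresh locks. The result is sealed. By Lemma \ref{lem:lock}(a) and then (b), both $F$ and $F'$ add under this operation. So does $\theta$, which vanishes on perfect helices. Fix a sealed molecule $z_0$ and put $t:=-\sigma(z_0)$. If $\deg z\geq3$, joining $\deg z-2$ copies of $z_0$ to $z$ gives a duplex, so $\sigma(z)=t(\deg z-2)$. If $\deg z=1$, joining $z$ to a sealed complex with three strands gives $\sigma(z)=-t$. Hence, $r(z)=\theta(z)+t(\deg z-2)$ for every sealed $z$.
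\end{proof}

\subsection{Learning from one designed molecule}
The proof above uses only explicit sequences, and they can be placed in one molecule.

\begin{theorem}[Designed Molecule]\label{thm:design}
There is an explicit family of molecules $x_{B,N}$, independent of the energy model and of length polynomial in $N$ for fixed $B$, with the following property. Let $\h$ be admissible and fix a sufficiently large $B$. Then every unit vector $\h'$ that shares an optimal structure with $\h$ on $x_{B,N}$ is within distance $O(1/N)$ of $\mathcal K(\h)$.
\end{theorem}
\begin{proof}
Take the locks $P,Q$ above with $B^2$ keys each. Since $F[\alpha,\beta]=O(B)$, they seal all the duplexes $[\alpha,\beta]$ once $B$ is large. Consider all sites built from these duplexes, and choose $\tau_0$ among them. For each site, form the balances $W(p,q)$ of Lemma \ref{lem:balance} with $N^3$ keys per lock. Prolong each balance by a fresh lock of $N^5$ keys, concatenate the results, and enclose them between $\nt G$ and $\nt C$. This is $x_{B,N}$.

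There are $O(N^2)$ balances, each with $F=O(N^2)$. Hence $F(x_{B,N})=O(N^4)$, and all locks are long enough for large $N$. By Lemma \ref{lem:lock}, an optimal structure contains the terminal pair of every balance. If it is also optimal for $\h'$, then so is its restriction to each balance. Lemma \ref{lem:balance} now gives (\ref{equ:split}) up to $O(1/N)$, and $\lambda\geq-O(1/N)$.

The equations $G(z,s,\mathbf v)=\gamma(z)$ that define $Z$ are linear in the finite dimensional unknown $(\mathbf v,\gamma)$. Therefore, finitely many motifs imply all of them. For those motifs, the proof of Theorem \ref{thm:id} uses (\ref{equ:split}) finitely many times, on words of length at most $B$ if $B$ is large. So $\h'-\lambda\h$ and some gauge satisfy this finite system up to $O(1/N)$. Hence, $\h'-\lambda\h$ is within $O(1/N)$ of $Z$.
\end{proof}

\subsection{A pattern theorem for random RNA}
An \emph{inverted repeat} is a word $uw\bar u$, with \emph{arms} $u,\bar u$ and \emph{spacer} $w$. We draw $(|u|,|w|)$ from a fixed law $\pi$, and then draw $u$ and $w$ uniformly and independently. We assume that the mean length $\mu$ of a repeat is finite and that, for some constant $A>1$,
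\begin{equation}\label{equ:tail}
\pi(m,\ell)\geq m^{-A}A^{-\ell}\quad\text{for all large }m\text{ and }\ell.
\end{equation}
Power-law arms with geometric spacers are an example. A \emph{unit} is a uniform letter, followed with probability $\rho$ by an independent inverted repeat. Our random molecule $x$ consists of $n$ independent units between a terminal $\nt G$ and $\nt C$.

\begin{lemma}\label{lem:linear}
There are $\rho_0,\Lambda_*>0$, depending only on the model, $\h$, and $\mu$, such that the following holds for $\rho\leq\rho_0$. Let a molecule consist of $n$ i.i.d.\ blocks between $\nt G$ and $\nt C$, where a block is a uniform letter followed by a random word of mean length at most $\rho\mu$. Then $F/n$ converges in probability to a constant $\Lambda\geq\Lambda_*+b\rho\mu$.
\end{lemma}
\begin{proof}
We take $\rho_0\mu<1/2$ and write $f_n=F/n$. Fold consecutive groups of $T$ blocks separately. Lemma \ref{lem:edit} and the law of large numbers give $\limsup f_n\leq\mathbb{E}f_T+O(\log T/T)$ almost surely. So $\limsup f_n\leq\Lambda:=\liminf\mathbb{E}f_T$. Since $F$ is at most a constant times the length, the $f_n$ are uniformly integrable. Hence $\mathbb{E}(f_n-\Lambda)^+\to0$, and the definition of $\Lambda$ then gives $\mathbb{E}|f_n-\Lambda|\to0$.

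Consider first $\rho=0$. A set of at most $\xi n$ loose edges cuts the molecule into at most $\xi n+1$ runs. Each run is an unpaired letter or is paired in full with another run. So there are $e^{o_\xi(1)n}$ possible structures with a marked set of at most $\xi n$ loose edges, where $o_\xi(1)\to0$ as $\xi\to0$. Each requires $(1-\xi)n/2-O(1)$ disjoint Watson-Crick pairs, which are present independently with probability $1/4$. For small $\xi$, a union bound gives $\Lambda\geq a\xi>0$.

In general, Lemma \ref{lem:edit} shows that $\Lambda$ is within $O(\rho\mu\log(2+1/(\rho\mu)))$ of its value at $\rho=0$. It remains to take $\rho_0$ small.
\end{proof}

\begin{theorem}[Pattern Theorem]\label{thm:pattern}
Let $0<\rho\leq\rho_0$ and let $W$ be a sealed molecule. There is $\eta>0$ such that, with probability tending to $1$, every structure $y$ with $E(x,y)\leq F(x)+\eta n$ contains at least $\eta n$ disjoint copies of $W$, each closed by its terminal pair and folded optimally.
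\end{theorem}
\begin{proof}
We look at repeats that carry $W$ in their spacer. If their two arms seldom paired with each other, we could make the arms independent at little cost in energy. Lemma \ref{lem:linear} will rule that out.

We fix a large $m$ and then let $n\to\infty$. The notation $\tilde O$ hides powers of $\log m$ and constants independent of $m$ and $n$. Let $\kappa=\lceil4\log_2m\rceil>|W|$. Let $P$ be the lock with $\lfloor F(W)/a\rfloor+1$ keys of exponents $\kappa,\kappa+1,\ldots$. A \emph{probe} is an inserted repeat with arm length $m$ and spacer $PW\bar P$. Its length is $M=2m+O(\log m)$. By (\ref{equ:tail}), a unit carries a probe with probability $\delta\geq m^{-C}$. With probability tending to $1$, there are $R=\delta n+o(n)$ probes and $|x|\leq2n$. In particular, $\omega(j)=O(j\log m)$ for $j\geq R$. We take $\eta\leq\delta/2$, so that $\eta n\leq R$.

The two arm positions of a probe at distance $i$ from its spacer form a \emph{couple} of depth $i$. A probe is \emph{shut} if $y$ pairs one of its couples. It is \emph{good} if no $\kappa$ consecutive letters of an arm are the reverse complement of a disjoint segment of the probe, other than their mirror image. Any such coincidence ties each of $\kappa$ independent letters of $u$ to a fixed letter or to a different letter of $u$. At least $\kappa/2$ of these constraints are independent, so its probability is at most $2^{-\kappa}$. There are at most $M^2$ choices of segments. Hence, with probability tending to $1$, all but $O(R/m^2)$ probes are good.

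\medskip\noindent\emph{Step 1: independent arms are expensive.}
Let $x_0$ be $x$ with all probes deleted. Let $x_1$ be $x$ with the spacer and second arm of every probe replaced by new independent uniform letters. Each probe has then become a uniform word of length $M$. We claim that, with probability tending to $1$,
\begin{equation}\label{equ:expensive}
F(x_1)\geq F(x)+\Lambda_*mR.
\end{equation}
The molecule $x_0$ consists of $n$ i.i.d.\ blocks, namely units with their probes removed. Let $\Lambda$ be the corresponding constant of Lemma \ref{lem:linear}. In $x_1$, complete each of the $MR$ letters of the former probes to an independent block of this kind, and call the result $x_2$. Generated from left to right, $x_2$ consists of the first $n+MR$ terms of an i.i.d.\ sequence of blocks. Lemmas \ref{lem:edit} and \ref{lem:linear} give $F(x_2)=F(x_0)+\Lambda MR+o(n)$.

We obtained $x_2$ by inserting at most $\rho\mu MR+o(n)$ letters into $x_1$, and each insertion raises $F$ by at most $b$. Therefore, $F(x_1)\geq F(x_0)+\Lambda_*MR-o(n)$. On the other hand, we can insert a small hairpin into $x_0$ for every probe, and then replace it by the probe folded with energy $F(W)$. This gives $F(x)\leq F(x_0)+\tilde O(R)$, and (\ref{equ:expensive}) follows for large $m$.

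\medskip\noindent\emph{Step 2: separated couples can be made independent.}
A pair \emph{separates} a couple if one of its ends lies strictly between the two positions and the other lies strictly outside. Condition on all the data except the arms of the probes and the new letters of $x_1$. Let $\Gamma$ be a fixed noncrossing set of at most $3RM(\log m)/\sqrt m$ pairs of positions. There are $\exp(\tilde O(R\sqrt m))$ such sets.

Call a couple \emph{split} if a pair of $\Gamma$ separates it and neither of its positions is an end of a pair of $\Gamma$. Let $x^\Gamma$ be $x$ with the second letter of every split couple replaced by its value in $x_1$. Let $F_\Gamma$ denote the minimum of $E$ over structures that contain $\Gamma$.

Condition further on the couples that are not split. This fixes the letters at the ends of $\Gamma$, and we discard $\Gamma$ if no structure contains it. Otherwise, $F_\Gamma$ is a sum of separate minima, one for each region cut out by $\Gamma$. No region contains both positions of a split couple. Hence, the letters of each region have the same law in $x$ as in $x^\Gamma$, and the conditional means satisfy
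\begin{equation}\label{equ:means}
\mathbb{E}F_\Gamma(x)=\mathbb{E}F_\Gamma(x^\Gamma).
\end{equation}

We use the following consequence of the bounded differences inequality \cite{McDiarmid89}. In a product of $J$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $j+\sqrt J$ with probability at most $e^{-2j^2/J}$. Both variables in (\ref{equ:means}) are $O(n)$ and depend on $J\leq2mR$ independent letters. Changing $j$ of those letters changes them by $O(\omega(j))$, since the edits in Lemma \ref{lem:edit} leave $\Gamma$ intact. Apply the inequality to the sets above and below the median, with $j\geq R$. Each variable is then within $O(\omega(j))$ of its median, and hence of its mean, except with probability $2e^{-j^2/(mR)}$.

A suitable $j=\tilde O(Rm^{3/4})$ allows a union bound over $\Gamma$. So, with probability tending to $1$,
\begin{equation}\label{equ:decouple}
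F_\Gamma(x^\Gamma)\leq F_\Gamma(x)+\tilde O(Rm^{3/4})\quad\text{for all such }\Gamma.
\end{equation}
The rest of the proof is deterministic. Fix $y$ with $E(x,y)\leq F(x)+\eta n$.

\medskip\noindent\emph{Step 3: many probes are shut.}
Call a probe \emph{pinched} if it is good, is not shut, and has a couple of depth at least $m^{3/4}$ that is separated by at most $\sqrt m$ pairs of $y$. In every pinched probe, choose one such couple. Open the pairs that separate or touch it, and then pair it. In total, this raises $E$ by $\tilde O(R\sqrt m)$.

Inside a new pair, every $\kappa$ consecutive arm letters contain a loose edge, because the probe is good and was not shut. The enclosed energy is therefore at least $am^{3/4}/(2\kappa)$. Refolding the inside as a helix closed by $W$ lowers it to $F(W)$. The final energy cannot be below $F(x)$, so there are only $\tilde O(Rm^{-1/4})$ pinched probes.

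We claim that more than $Rm^{-1/4}$ probes are shut. Suppose not. Then all but $\tilde O(Rm^{3/4})$ couples are separated by more than $\sqrt m$ pairs of $y$. At most $MR$ pairs of $y$ have an end in a probe. Select each of them independently with probability $(\log m)/\sqrt m$. A couple with more than $\sqrt m$ separating pairs has none of them selected with probability at most $1/m$. By Markov's inequality, some selection $\Gamma\subseteq y$ obeys the size bound of Step 2 and misses at most $3R$ of these couples.

All but $\tilde O(Rm^{3/4})$ couples are split by this $\Gamma$. So $x_1$ and $x^\Gamma$ differ in $\tilde O(Rm^{3/4})$ letters. Lemma \ref{lem:edit} and (\ref{equ:decouple}) give
\[
F(x_1)\leq F_\Gamma(x^\Gamma)+\tilde O(Rm^{3/4})\leq E(x,y)+\tilde O(Rm^{3/4})\leq F(x)+\tilde O(Rm^{3/4}).
\]
For large $m$, this contradicts (\ref{equ:expensive}).

\medskip\noindent\emph{Step 4: shut probes fold $W$.}
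At least $Rm^{-1/4}/2$ probes are both shut and good. Choose a paired couple in each. Let $\zeta>0$ be the least positive energy difference between two structures of any molecule of length at most $M$. At most $\eta n/\zeta$ of the chosen pairs enclose a structure that is not optimal.

Each of the others encloses energy at most $F(W)$. By goodness, no arm contains $\nt U^\kappa$, so the reverse complement of each key of $P$ occurs only once in the probe. Lemma \ref{lem:lock}(a) shows that $y$ pairs a key of $P$ with its mirror image. Lemma \ref{lem:lock}(b) then shows that $W$ is closed and folded optimally. Taking $\eta$ small in terms of $\delta$, $m$, and $\zeta$ completes the proof.
\end{proof}

\subsection{Learning from one random molecule}
Define the \emph{excess} of $y$ under $\h'$ as $G(x,y,\h')-\min_sG(x,s,\h')$. We can now state the main result.

\begin{theorem}[Random Molecule]\label{thm:random}
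Let $\h$ be admissible and $0<\rho\leq\rho_0$. For every $\varepsilon>0$ there is $\eta>0$ such that the following holds with probability tending to $1$. If some structure of $x$ has excess at most $\eta n$ under both $\h$ and a unit vector $\h'$, then $\h'$ is within distance $\varepsilon$ of $\mathcal K(\h)$.
\end{theorem}
\begin{proof}
The unit vectors at distance at least $\varepsilon$ from $\mathcal K(\h)$ form a compact set. For each of them, Theorem \ref{thm:id} gives a sealed molecule whose $\h$-optimal structures all have positive excess under that vector. That molecule has finitely many structures, so these excesses stay bounded away from zero in a neighborhood of the vector. By compactness, there are sealed molecules $W_1,\ldots,W_J$ and $\zeta>0$ with the following property. For every $\h'$ in the set, all $\h$-optimal structures of some $W_i$ have excess at least $\zeta$ under $\h'$.

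Apply Theorem \ref{thm:pattern} to each $W_i$, and let $\eta_1$ be the least of the resulting constants. A structure with excess at most $\eta_1n$ under $\h$ contains $\eta_1n$ disjoint, closed, optimally folded copies of each $W_i$. Refolding the copies of the appropriate $W_i$ lowers its $\h'$-energy by at least $\zeta\eta_1n$. Any positive $\eta<\min(\eta_1,\zeta\eta_1)$ will do.
\end{proof}

\section{Results}\label{sec:results}
We first apply the theorems to the learning problem of \cite{CA13}. Let the training set be $D=\{(x,y)\}$, where $x$ is our random molecule and $y$ is any of its optimal structures. The learned cone $H(D)$ consists of the nonzero parameters under which $y$ has zero excess. It contains $\h$. By Theorem \ref{thm:random}, the largest distance from its unit vectors to $\mathcal K(\h)$ tends to zero in probability. The following also hold with probability tending to $1$.
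\begin{itemize}
\item \emph{Exact learning.} Suppose the candidates range over a fixed finite set, such as bounded tables with a resolution of $0.01$ kcal/mol. Since $\mathcal K(\h)$ is closed, every candidate in $H(D)$ lies in $\mathcal K(\h)$. If the motifs are rich enough that $Z$ consists only of gauges, then every such candidate with $\lambda>0$ ranks all structures of all molecules exactly as $\h$ does.
\item \emph{Noise.} By Lemma \ref{lem:edit}, changing a small enough constant fraction of the base pairs keeps the excess under $\h$ below $\eta n$. Hence, Theorem \ref{thm:random} applies to an observation with that many errors, wherever they are placed.
\item \emph{Sensitivity.} Fix $\h'\notin\mathcal K(\h)$, however close to $\h$. Each structure that it predicts has excess $\Omega(n)$ under $\h$. By Lemma \ref{lem:edit}, that prediction differs from every true optimal structure in $\Omega(n)$ base pairs.
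\end{itemize}

We now turn to the hypotheses. Condition (A2) follows from the form of the Turner model \cite{Mathews99,Mathews04} in the following variant. Each multiloop branch gets a terminal mismatch term, unpaired multiloop letters are free, the asymmetry penalty is bounded, and there is no coaxial stacking or limit on internal loop size.

For (A1), let $\varphi(XY)$ be minus half the energy of the stack on $XY$. The measured stack energies lie between $-3.42$ and $-0.93$ kcal/mol \cite{Xia98}, so $0.46\leq\varphi\leq1.71$. With $t=2.5$, direct substitution shows that (A1) holds whenever
\begin{itemize}
\item hairpins cost at least $1$ kcal/mol;
\item multiloops of degree $d$ cost at least $5-2.5d$ kcal/mol;
\item loops with two strands have energies bounded below, and each of them other than a stack has higher energy than the mean of the two perfect duplexes built on its strands.
\end{itemize}
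We expect these inequalities and (A3) to hold for the 2004 parameters, but we have not checked them against every entry of the special loop tables. Note that (A3) was used only after (\ref{equ:split}). Without it, Theorems \ref{thm:id} and \ref{thm:random} hold with $\mathcal K(\h)$ replaced by the set of vectors that satisfy (\ref{equ:exchange}) with $\lambda\geq0$. So (A1) and (A2) alone determine all exchange energies up to one scale.

For a simple admissible example, give the stacks their measured energies and every other loop one penalty of at least $7$ kcal/mol. Then (A1) holds with $t=0$, and (A2) is clear. In (A3), a second penalized loop costs more than the four loose edges of the mismatch, which contribute at most $6.84$. A single larger loop only adds loose edges.

Finally, consider molecules with free ends. Suppose the exterior loop is scored like a multiloop, apart from its initiation term and a cost per branch that is no smaller. Closing an optimal free structure by a terminal pair then raises its energy by at most $o(n)$. Conversely, an optimal closed structure can be closed instead by a pair near the free ends, at cost $o(n)$ in probability. Hence, an optimal free structure has excess $o(n)$ in the closed problem, and Theorem \ref{thm:pattern} applies to it. The proof of Theorem \ref{thm:random} only refolds closed copies, so the learned cone shrinks in this case too.

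\section{Discussion}
We showed that the cone of learned parameters carries the full energetic information about stable motifs. Structures determine those energies up to scale and gauge, and a single molecule, designed or random, is enough. This answers the generalization question of \cite{FC13,CA13} for long molecules of these two kinds, when the data come from an admissible model with enough motifs. Some restriction to stable motifs is necessary, since the energy of a loop that never forms can be raised without changing any observation.

Two limitations remain. First, Theorem \ref{thm:random} is asymptotic, and the lengths required by our proof are far beyond those of natural transcripts. The true rate at which the cone shrinks is unknown. Second, we allow every sufficiently small $\rho>0$ but not $\rho=0$. In a uniform sequence, repeats with arms of length $m$ have exponentially small density. The union bound in Step 2 then costs more than the arms gain. We conjecture that Theorem \ref{thm:pattern}, and with it Theorem \ref{thm:random}, holds for uniform sequences as well.

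\end{document}
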